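\documentclass{article}
\usepackage{amsmath,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Hypothesis}
\DeclareMathOperator{\osc}{osc}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\calZ{\mathcal{Z}}
\def\OT{\mathrm{OT}_c^\lambda}

\title{On the Gradient of Regularized Optimal Transport:\\ a Proof with a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a generative model with an entropic transport loss requires the gradient of this loss in the generator parameters. Houdard, Leclaire, Papadakis and Rabin obtained it by applying an envelope theorem to a continuous selection of optimal potentials. We give a shorter proof that never compares the optimizers of two different problems. By Jensen's inequality, one optimal potential bounds the loss from above as well as from below, and the two bounds agree to first order. The existence of the gradient, its formula and its continuity all follow from this estimate. We also show that continuity needs the Lipschitz hypothesis on the generator in the locally uniform form used in the original proof: it can fail under the printed form.
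\end{abstract}

\section{Introduction}

A generative model is commonly fitted by gradient descent on a transport cost between its output and the data. This cost is the value of an optimization problem, so its differentiability needs a proof.

\paragraph{Regularized Wasserstein GAN.}
In Wasserstein GANs \cite{wgan}, the gradient is computed by freezing an optimal dual potential and differentiating the dual objective. Houdard, Leclaire, Papadakis and Rabin \cite{hlpr} observed that the frozen objective may have a kink exactly at the current parameter. Their main result \cite[Theorem~5]{hlpr} is that entropic regularization removes this problem: for a $\mathscr{C}^1$ cost and a $\mathscr{C}^1$ generator with an integrable Lipschitz bound, the loss is $\mathscr{C}^1$ and the frozen objective gives its gradient. They returned to the subject in \cite{hlpr2}. Our numbering and our remarks on hypotheses refer to \cite{hlpr} only.

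\paragraph{Differentiation of the regularized cost.}
The usual approach is to control how the optimizer moves with the parameter. In \cite{hlpr}, uniqueness and equicontinuity of the potentials are combined with the Arzel\`a--Ascoli theorem to build a continuous selection, and the envelope theorem of \cite{oyama} is then applied. Continuity of the potentials also underlies the first-variation formulas of \cite{feydy,mallery}, while \cite{luise} invokes a general theorem on optimal value functions.

On the primal side, Sanjabi et al.\ \cite{sanjabi} move the parameter into the cost by working on the latent space, a device that we borrow and that Le \cite{le} also uses for unregularized transport. They prove that the optimal plan and the gradient are Lipschitz in the parameter, assuming that the composite cost has a uniformly bounded and uniformly Lipschitz gradient. Such stability of the plan comes from the strong convexity of the entropy, that is, Pinsker's inequality; see also \cite[Section~4.3]{eckstein}. For smoother costs, the implicit function theorem applied to the Schr\"odinger system yields two-sided second-order bounds on the value \cite{ccl,rioux}. These are the closest relatives of our Lemma~\ref{lem:key}.

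We prove a two-sided bound directly and deduce the theorem from it. The argument needs no uniqueness, compactness or stability of optimizers, and no envelope theorem. Its ingredients are classical. Squeezing a value function between two differentiable functions is a standard method in economics \cite{benveniste,clausen}. Our upper bound expresses the concavity of the value in the cost, like the Gibbs--Bogoliubov inequality of statistical mechanics, and our lower bound comes from the frozen objective of \cite{wgan}. The contribution is to see that these two bounds are enough.

\paragraph{Problem statement.}
Let $\calX,\calY$ be compact subsets of Euclidean spaces, $\nu$ any probability measure on $\calY$, and $\lambda>0$. The cost $c$ belongs to $\mathscr{C}^1(\calX\times\calY)$, meaning that it is $\mathscr{C}^1$ on a neighborhood of this set. On $\calX\times\calY$ it thus has a Lipschitz constant $\kappa$ and a finite oscillation $M=\max c-\min c$. For a probability measure $\mu$ on $\calX$, set
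\[
\OT(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma+\lambda H(\gamma\,|\,\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $H$ is the relative entropy.

A generator is a map $g:\Theta\times\calZ\to\calX$, where $\Theta\subset\R^p$ is open and $\calZ\subset\R^m$ carries a latent variable $Z$ of law $\zeta$. With $\mu_\theta$ the law of $g(\theta,Z)$, the function to be differentiated is
\[
W(\theta)=\OT(\mu_\theta,\nu).
\]
For $\psi\in L^\infty(\nu)$, the $c,\lambda$-transform and the semi-dual objective are
\begin{align*}
\psi^{c,\lambda}(x)&=-\lambda\log\int e^{(\psi(y)-c(x,y))/\lambda}\,d\nu(y),\\
F(\theta,\psi)&=\E\big[\psi^{c,\lambda}(g(\theta,Z))\big]+\int\psi\,d\nu .
\end{align*}
(These are $W_c^\lambda$ and $F_c^\lambda$ in \cite{hlpr}.) The goal is to show that $W$ is $\mathscr{C}^1$, with $\nabla W(\theta)=\nabla_\theta F(\theta,\psi)$ for every maximizer $\psi$ of $F(\theta,\cdot)$.

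\paragraph{Outline.}
Section~\ref{sec:case} uses an example to settle how the hypothesis on the generator must be read. Section~\ref{sec:main} recalls duality and then gives the new proof, which consists of Lemma~\ref{lem:key} and one application of dominated convergence.

\section{Case study on the generator hypothesis}\label{sec:case}

The assumption on $g$ printed in \cite{hlpr} is the following.

\begin{hyp}\label{hyp:point}
Each $\theta\in\Theta$ has a neighborhood $\Omega$ and a $\zeta$-integrable function $L(\theta,\cdot):\calZ\to\R_+$ such that
\[
\|g(\theta,z)-g(\theta',z')\|\le L(\theta,z)\,\|(\theta,z)-(\theta',z')\|
\qquad(\theta'\in\Omega,\ z,z'\in\calZ).
\]
\end{hyp}

Taken literally, this controls only the increments that start at $\theta$. We show in Section~\ref{sec:example} that this cannot give a continuous gradient, and we state in Section~\ref{sec:reading} the form that \cite{hlpr} actually uses.

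\subsection{An example with a discontinuous gradient}\label{sec:example}

\begin{proposition}\label{prop:example}
There are a smooth cost and a smooth generator satisfying Hypothesis~\ref{hyp:point}, with $\zeta$ Gaussian, for which $W$ is not $\mathscr{C}^1$.
\end{proposition}

\begin{proof}
Let $\Theta=(-1,1)$, and let $\zeta$ be the standard Gaussian law on $\calZ=\R$, with distribution function $\Phi$. Choose a smooth $\chi:\R\to\R$ with compact support in $(0,1)$ and integral $1$. Define
\[
g(\theta,z)=\theta^2\sin(\theta^{-2})\,\chi\big(\Phi(z)/\theta\big)\quad\text{if }\theta>0,
\qquad g(\theta,z)=0\quad\text{if }\theta\le0 .
\]
This function is smooth on $\{\theta>0\}$ and vanishes on the open set $\{\theta<\Phi(z)\}$, so it is smooth everywhere. Hypothesis~\ref{hyp:point} holds at $\theta=0$ because $|g(\theta',z')-g(0,z)|\le\|\chi\|_\infty|\theta'|$. It holds at $\theta\neq0$ because both partial derivatives of $g$ are bounded on $\Omega\times\R$ when $\Omega$ is an interval whose closure avoids $0$.

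Take $\calX=[-\|\chi\|_\infty,\|\chi\|_\infty]$, $\calY=\{0\}$ and $c(x,y)=x$. The only coupling is the product measure, so $W(\theta)=\E[g(\theta,Z)]$. As $\Phi(Z)$ is uniform on $(0,1)$, we find for $\theta>0$
\[
W(\theta)=\theta^3\sin(\theta^{-2}),\qquad W'(\theta)=3\theta^2\sin(\theta^{-2})-2\cos(\theta^{-2}).
\]
The derivative has no limit at $0$.
\end{proof}

\subsection{Consequences for the statement}\label{sec:reading}

The proof of \cite[Theorem~4]{hlpr}, on which the main theorem there depends, treats $L(\theta_0,z)$ as a Lipschitz constant on a whole neighborhood of $\theta_0$. That is, it uses the following property with $\ell=L(\theta_0,\cdot)$.

\begin{hyp}\label{hyp:loc}
Each $\theta_0\in\Theta$ has a neighborhood $\Omega$ and a $\zeta$-integrable function $\ell:\calZ\to\R_+$ such that $\|\partial_\theta g(\theta,z)\|\le\ell(z)$ on $\Omega\times\calZ$.
\end{hyp}

For a $\mathscr{C}^1$ generator this is automatic when $\calZ$ is compact. We prove the whole of \cite[Theorem~5]{hlpr} under this reading. Under the literal reading we prove all of it except the continuity of the gradient, which is then false by Proposition~\ref{prop:example}.

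\section{Gradient of the regularized cost from a single potential}\label{sec:main}

Section~\ref{sec:defs} collects standard material. Section~\ref{sec:bounds} bounds the increments of $W$ from both sides, and Section~\ref{sec:diff} deduces the theorem.

\subsection{Definitions and background}\label{sec:defs}

For $\psi\in L^\infty(\nu)$, put
\[
k_\psi(x,y)=\exp\Big(\frac{\psi^{c,\lambda}(x)+\psi(y)-c(x,y)}{\lambda}\Big).
\]
By the definition of $\psi^{c,\lambda}$, each $k_\psi(x,\cdot)$ is a probability density with respect to $\nu$. Since $\psi$ is bounded and $\calY$ is compact, we may differentiate under the integral defining $\psi^{c,\lambda}$, which gives
\begin{equation}\label{eq:gradpsi}
\nabla\psi^{c,\lambda}(x)
=\frac{\int e^{(\psi(y)-c(x,y))/\lambda}\,\nabla_xc(x,y)\,d\nu(y)}{\int e^{(\psi(y)-c(x,y))/\lambda}\,d\nu(y)}
=\int\nabla_xc(x,\cdot)\,k_\psi(x,\cdot)\,d\nu .
\end{equation}

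The statement of the theorem presupposes the following duality result, which \cite{hlpr} takes from \cite{genevay}. For completeness we include a version of the classical contraction proof \cite{franklin,cgp}. Nothing from that proof is used later.

\begin{proposition}[Semi-dual formulation]\label{prop:dual}
For every $\theta$, we have $W(\theta)=\max_{\psi\in L^\infty(\nu)}F(\theta,\psi)$, and the maximum is attained.
\end{proposition}

\begin{proof}
Write $\mu=\mu_\theta$. The probability measure $\gamma_\psi=k_\psi\cdot(\mu\otimes\nu)$ has first marginal $\mu$, and every $\gamma\in\Pi(\mu,\nu)$ satisfies
\[
\int c\,d\gamma+\lambda H(\gamma\,|\,\mu\otimes\nu)=F(\theta,\psi)+\lambda H(\gamma\,|\,\gamma_\psi)\ge F(\theta,\psi),
\]
with equality if $\gamma=\gamma_\psi$. So it suffices to find $\psi$ such that $\gamma_\psi$ has second marginal~$\nu$.

For continuous $\psi,u$, we have $\partial_t(\psi+tu)^{c,\lambda}(x)=-\int u\,k_{\psi+tu}(x,\cdot)\,d\nu$. For fixed $t$, all the densities $k_{\psi+tu}(x,\cdot)$ dominate $e^{-M/\lambda}$ times the probability density proportional to $e^{(\psi+tu)/\lambda}$. Hence this derivative has oscillation in $x$ at most $(1-e^{-M/\lambda})\osc u$. Integrating over $t\in[0,1]$ shows that $\psi\mapsto\psi^{c,\lambda}$ is a strict contraction from $\mathscr{C}(\calY)/\R$ to $\mathscr{C}(\calX)/\R$, which are Banach spaces for the norm $\osc=\max-\min$. The same holds in the other direction for $Tf(y)=-\lambda\log\int e^{(f(x)-c(x,y))/\lambda}d\mu(x)$. Banach's fixed point theorem gives $\psi$ such that $\psi-T\psi^{c,\lambda}$ is constant. The second marginal of $\gamma_\psi$ then has the constant density $e^{(\psi-T\psi^{c,\lambda})/\lambda}$ with respect to $\nu$, so it equals $\nu$.
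\end{proof}

\subsection{Two-sided bound on the increments of $W$}\label{sec:bounds}

Let $\psi$ be any maximizer of $F(\theta,\cdot)$. Define probability measures $\pi_z$ on $\calY$ and $\pi$ on $\calZ\times\calY$ by
\[
d\pi_z(y)=k_\psi(g(\theta,z),y)\,d\nu(y),\qquad d\pi(z,y)=d\pi_z(y)\,d\zeta(z).
\]
Write $C_\theta(z,y)=c(g(\theta,z),y)$ and, for $\theta+h\in\Theta$, let $\Delta=C_{\theta+h}-C_\theta$. Note that $|\Delta|\le M$.

\begin{lemma}\label{lem:key}
With $K=e^{M/\lambda}/(2\lambda)$,
\[
\int(\Delta-K\Delta^2)\,d\pi\;\le\;F(\theta+h,\psi)-F(\theta,\psi)\;\le\;W(\theta+h)-W(\theta)\;\le\;\int\Delta\,d\pi .
\]
\end{lemma}

\begin{proof}
The middle inequality holds because $F(\cdot,\psi)\le W$, with equality at $\theta$. For the other two, the definitions of $F$ and $\pi_z$ give, for every $u\in L^\infty(\nu)$,
\begin{equation}\label{eq:identity}
F(\theta+h,\psi+u)-F(\theta,\psi)=\int u\,d\nu-\lambda\,\E\Big[\log\int e^{(u(y)-\Delta(Z,y))/\lambda}\,d\pi_Z(y)\Big].
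\end{equation}

First take $h=0$ and replace $u$ by $tu$. The resulting function of $t$ is maximal at $t=0$, so its derivative there vanishes: $\int u\,d\nu=\int u(y)\,d\pi(z,y)$. For general $h$, Jensen's inequality now bounds the right side of \eqref{eq:identity} by
\[
\int u\,d\nu-\int(u-\Delta)\,d\pi=\int\Delta\,d\pi .
\]
The supremum over $u$ gives the last inequality.

Finally take $u=0$. Since $\log s\le s-1$, the right side of \eqref{eq:identity} is at least $\int\lambda(1-e^{-\Delta/\lambda})\,d\pi$. By Taylor's formula, the integrand is at least $\Delta-K\Delta^2$.
\end{proof}

\subsection{Differentiation of $W$}\label{sec:diff}

\begin{theorem}[{\cite[Theorem~5]{hlpr}}]\label{thm:main}
Let $g\in\mathscr{C}^1(\Theta\times\calZ,\calX)$ satisfy Hypothesis~\ref{hyp:point} or Hypothesis~\ref{hyp:loc}. For every $\theta\in\Theta$ and every maximizer $\psi$ of $F(\theta,\cdot)$, both $W$ and $F(\cdot,\psi)$ are differentiable at $\theta$, and
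\begin{equation}\label{eq:formula}
\nabla W(\theta)=\nabla_\theta F(\theta,\psi)=\E\Big[\big(\partial_\theta g(\theta,Z)\big)^T\,\nabla\psi^{c,\lambda}(g(\theta,Z))\Big],
\end{equation}
where $\nabla\psi^{c,\lambda}$ is given by \eqref{eq:gradpsi}. Under Hypothesis~\ref{hyp:loc}, $W$ is $\mathscr{C}^1$ on $\Theta$.
\end{theorem}

\begin{proof}
Fix $\theta_0$. Under Hypothesis~\ref{hyp:point}, let $A=\{\theta_0\}$ and $\ell=L(\theta_0,\cdot)$. Under Hypothesis~\ref{hyp:loc}, let $A$ be a small closed ball centered at $\theta_0$. In both cases there is $r_0>0$ such that $\|g(\theta+h,z)-g(\theta,z)\|\le\ell(z)\|h\|$ for $\theta\in A$ and $\|h\|\le r_0$. For such $\theta$ and $h$, writing $\nabla C_\theta$ for the gradient in $\theta$, we therefore have
\begin{equation}\label{eq:dom}
|\Delta|\le\kappa\,\ell(z)\|h\|,\qquad\|\nabla C_\theta\|\le\kappa\,\ell(z).
\end{equation}
Let $G(\theta)=\int\nabla C_\theta\,d\pi$. By the chain rule and \eqref{eq:gradpsi}, this is the right side of \eqref{eq:formula}. Lemma~\ref{lem:key} gives
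\begin{equation}\label{eq:remainder}
\big|W(\theta+h)-W(\theta)-\langle G(\theta),h\rangle\big|\le\int\Big(\big|\Delta-\langle\nabla C_\theta,h\rangle\big|+K\Delta^2\Big)\,d\pi ,
\end{equation}
and the same bound with $F(\cdot,\psi)$ in place of $W$. For $0<r\le r_0$, set
\[
\rho_r(z)=\sup_{\theta\in A,\ y\in\calY,\ 0<\|h\|\le r}\ \frac{|\Delta-\langle\nabla C_\theta,h\rangle|+K\Delta^2}{\|h\|}.
\]
This is a supremum of continuous functions of $z$, hence measurable. The first marginal of $\pi$ is $\zeta$ whatever $\theta$ is, so the right side of \eqref{eq:remainder} is at most $\|h\|\,\E[\rho_{\|h\|}(Z)]$.

For fixed $z$, we have $\rho_r(z)\to0$ as $r\to0$. For the first term this follows from the mean value theorem, since $(\theta,y)\mapsto\nabla C_\theta(z,y)$ is uniformly continuous on compact sets. The second term is at most $K\kappa^2\ell(z)^2r$. Moreover $\rho_r\le(2+KM)\kappa\ell$, by \eqref{eq:dom} and $|\Delta|\le M$. Dominated convergence gives $\E[\rho_r(Z)]\to0$.

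Thus the right side of \eqref{eq:remainder} is $o(\|h\|)$, uniformly in $\theta\in A$. Taking $\theta=\theta_0$, which was arbitrary, proves differentiability and \eqref{eq:formula}. In particular $W$ is continuous. Under Hypothesis~\ref{hyp:loc}, the continuous functions $\theta\mapsto(W(\theta+te_i)-W(\theta))/t$ converge to $\partial_iW$ uniformly on the ball $A$ as $t\to0$. Hence each $\partial_iW$ is continuous near $\theta_0$.
\end{proof}

\paragraph{Case of a nonsmooth generator.}
The complement given in \cite{hlpr}, that \eqref{eq:formula} holds for almost every $\theta$ under Hypothesis~\ref{hyp:point} alone, follows from the same estimate. Lemma~\ref{lem:key} uses no smoothness of $g$. Suppose that $g(\cdot,z)$ is differentiable at $\theta$ for $\zeta$-almost every $z$. Then the integrand in \eqref{eq:remainder}, divided by $\|h\|$, tends to $0$ $\pi$-almost everywhere and is bounded by $(2+KM)\kappa L(\theta,z)$. So \eqref{eq:formula} holds at \emph{every} such $\theta$. Almost every $\theta$ is of this kind, by Fubini's theorem and Stepanov's theorem applied to each $g(\cdot,z)$. The latter states that a map $f$ from an open subset of $\R^p$ to $\R^d$ is differentiable at almost every $\theta$ where $\limsup_{h\to0}\|f(\theta+h)-f(\theta)\|/\|h\|<\infty$ \cite[3.1.9]{federer}.

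\section{Conclusion and discussion}

The gradient theorem of \cite{hlpr} reduces to identity \eqref{eq:identity}, two elementary inequalities for the logarithm, and dominated convergence. The optimal potential enters the remainder \eqref{eq:remainder} only through a probability measure whose first marginal is fixed. This is why even the continuity of the gradient needs no information on how the potential varies.

The proof also shows where regularization is used. In the example of \cite[Section~2]{hlpr}, $\mu_\theta=\delta_\theta$ and $\nu=\frac12(\delta_{y_1}+\delta_{y_2})$. With $\Delta_i=c(\theta+h,y_i)-c(\theta,y_i)$, the increment of $W$ is $\frac12(\Delta_1+\Delta_2)$, so the upper bound of Lemma~\ref{lem:key} is attained. The increment of the frozen objective is $-\lambda\log\big(\frac12(e^{-\Delta_1/\lambda}+e^{-\Delta_2/\lambda})\big)$. It is tangent to the upper bound for each $\lambda>0$. As $\lambda\to0$ it tends to $\min(\Delta_1,\Delta_2)$, which has the kink found in \cite{hlpr}.

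\begin{thebibliography}{99}

\bibitem{wgan}
M.~Arjovsky, S.~Chintala, and L.~Bottou.
Wasserstein generative adversarial networks.
In {\em International Conference on Machine Learning}, pages 214--223, 2017.

\bibitem{benveniste}
L.~M. Benveniste and J.~A. Scheinkman.
On the differentiability of the value function in dynamic models of economics.
{\em Econometrica}, 47(3):727--732, 1979.

\bibitem{ccl}
G.~Carlier, L.~Chizat, and M.~Laborde.
Displacement smoothness of entropic optimal transport.
arXiv:2210.00225, 2022.

\bibitem{cgp}
Y.~Chen, T.~Georgiou, and M.~Pavon.
Entropic and displacement interpolation: a computational approach using the Hilbert metric.
{\em SIAM Journal on Applied Mathematics}, 76(6):2375--2396, 2016.

\bibitem{clausen}
A.~Clausen and C.~Strub.
Reverse calculus and nested optimization.
{\em Journal of Economic Theory}, 187, 2020.

\bibitem{eckstein}
S.~Eckstein and M.~Nutz.
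Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm.
arXiv:2110.06798, 2021.

\bibitem{federer}
H.~Federer.
{\em Geometric Measure Theory}. Springer, 1969.

\bibitem{feydy}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
In {\em International Conference on Artificial Intelligence and Statistics}, pages 2681--2690, 2019.

\bibitem{franklin}
J.~Franklin and J.~Lorenz.
On the scaling of multidimensional matrices.
{\em Linear Algebra and its Applications}, 114/115:717--735, 1989.

\bibitem{genevay}
A.~Genevay.
{\em Entropy-regularized optimal transport for machine learning}.
PhD thesis, Paris Sciences et Lettres, 2019.

\bibitem{hlpr}
A.~Houdard, A.~Leclaire, N.~Papadakis, and J.~Rabin.
On the existence of optimal transport gradient for learning generative models.
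arXiv:2102.05542, 2021.

\bibitem{hlpr2}
A.~Houdard, A.~Leclaire, N.~Papadakis, and J.~Rabin.
On the gradient formula for learning generative models with regularized optimal transport costs.
{\em Transactions on Machine Learning Research}, 2023.

\bibitem{le}
T.~Le.
Convergence of empirical subgradients for optimal transport-based objectives.
arXiv:2605.28134, 2026.

\bibitem{luise}
G.~Luise, M.~Pontil, and C.~Ciliberto.
Generalization properties of optimal transport GANs with latent distribution learning.
arXiv:2007.14641, 2020.

\bibitem{mallery}
B.~Mallery, J.~M. Murphy, and S.~Aeron.
Synthesis and analysis of data as probability measures with entropy-regularized optimal transport.
arXiv:2501.07446, 2025.

\bibitem{oyama}
D.~Oyama and T.~Takenawa.
On the (non-)differentiability of the optimal value function when the optimal solution is unique.
{\em Journal of Mathematical Economics}, 76:21--32, 2018.

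\bibitem{rioux}
G.~Rioux, Z.~Goldfeld, and K.~Kato.
Entropic Gromov--Wasserstein distances: stability and algorithms.
arXiv:2306.00182, 2023.

\bibitem{sanjabi}
M.~Sanjabi, J.~Ba, M.~Razaviyayn, and J.~D. Lee.
On the convergence and robustness of training GANs with regularized optimal transport.
arXiv:1802.08249, 2018.

\end{thebibliography}

\end{document}
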